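# Limits of Edge Selection in Bilinear Dynamical Networks Beyond the $\mathcal H_2$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Oliveira, Siami and Sontag showed that the squared $\mathcal H_2$-norm of a bilinear network is supermodular in the set of attacked edges, which supports a greedy choice of edges to protect. We study how far this extends to other steady-state costs under independent white-noise attacks. Among even penalties summed over the nodes, under mild continuity and growth conditions, only the quadratic is supermodular on all signed directed networks. Six nodes suffice to exclude every other one.

We then consider the $p$-th moment, which for $p<2$ can be finite when the $\mathcal H_2$-norm is not. Given access to cost values, greedy selection obtains an $\Omega(p-1)$ share of the optimal cost reduction for $1<p\le2$. Unless P = NP, no polynomial-time algorithm improves this by more than a polylogarithmic factor as $p\downarrow1$, and none obtains a constant share for $0<p\le1$. Both bounds hold for acyclic networks with nonnegative weights.

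If one attack signal may act on many edges, the worst-case share of greedy is exactly $1-e^{-\gamma_p}$ for every $p>1$, and any constant share above $\gamma_p$ is NP-hard to obtain. Here $\gamma_p$ is a tensorization constant that tends to zero as $p\downarrow1$ and as $p\to\infty$.

## I. Introduction

A designer who cannot defend every link of a network must choose among them, and must first decide how to measure damage. Disturbances on the couplings between agents multiply the state, which can then have heavy tails even though all inputs are Gaussian. Variance, mean amplitude and the probability of crossing a threshold become different design goals.

Selection problems in control are often approached through supermodularity, as in leader selection [3], because it gives the greedy algorithm a $1-1/e$ guarantee [2]. The approach has known limits for linear systems: average control energy need not be supermodular [4], and minimal reachability is hard to approximate [5]. Das and Kempe [6] weakened the hypothesis to a submodularity ratio $\gamma$ and obtained the guarantee $1-e^{-\gamma}$. This is optimal for arbitrary functions given by a value oracle [7], but that lower bound says nothing about the costs of an explicitly given dynamical system.

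For bilinear networks, de Oliveira, Siami and Sontag [1] proved that the squared $\mathcal H_2$-norm is supermodular whenever it is finite. They also illustrated how it diverges, using the scalar system $dx=-ax\,dt+kx\,dW_1+b\,dW_0$. The stationary density of that system is proportional to $(b^2+k^2x^2)^{-1-a/k^2}$, so its $p$-th moment is finite exactly when $p<1+2a/k^2$. In their experiment with $a=1$ and $k=10$, only moments with $p<1.02$ remain. Extending their method to strong attacks therefore leads to exponents close to one.

We prove three limits on such extensions.

1. Within a broad class of node penalties, only the quadratic is supermodular on all signed directed networks (Theorem 3).
2. When each signal attacks one edge, as in [1], the greedy ratio $\Omega(p-1)$ is optimal up to a polylogarithmic factor as $p\downarrow1$, and no constant ratio is possible for $0<p\le1$, unless P = NP (Theorem 7).
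3. With arbitrary coupling matrices, no polynomial-time algorithm beats the greedy ratio by more than a factor $1+o(1)$ as $p\downarrow1$ or $p\to\infty$, unless P = NP (Theorem 9).

We know of no earlier lower bounds for edge protection under these costs. The greedy guarantee that they are compared with is a short consequence of known inequalities [6], [10], [11]. It assumes that the cost can be evaluated.

Section II fixes the model. Section III characterizes the supermodular costs. Section IV states the approximation bounds, and Section V constructs worst cases for greedy selection. Section VI lists what remains open. The longer proofs are in the Appendix.

## II. Preliminary Definitions

### A. Notations and Assumptions

We write $[r]=\{1,\dots,r\}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The symbols $g,\xi_1,\xi_2,\dots$ denote independent standard Gaussians, and $c_p=\mathbb E|g|^p$. For a function of independent random elements, $\mathbb E_T$ integrates out those indexed by $T$.

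We use hypercontractivity [12, Ch. 5] in the following form. If $X$ lies in the sum of the Wiener chaoses of order at most $d$, for example if it is a Gaussian polynomial of degree $d$, then

$$\|X\|_q\le(q-1)^{d/2}\|X\|_2\qquad(q\ge2).\tag{1}$$

### B. Bilinear Networks and Their Costs

Let $\mathcal E_v=[m]$ index the vulnerable edges. When $S\subseteq\mathcal E_v$ is attacked, the state $x^S\in\mathbb R^n$ solves the Itô equation

$$dx=N_0x\,dt+\sum_{k\in S}N_kx\,dW_k+B\,dW_0,\qquad x(0)=0,\tag{2}$$

with independent standard Brownian motions. The additive input $W_0$ may be a vector.

**Definition 1.** System (2) is an *edge network* if $N_1,\dots,N_m$ are distinct elementary matrices $e_je_i^\top$ and the columns of $B$ are elementary vectors. This is the directed model of [1]. Its edge weights are the off-diagonal entries of $N_0$, and may have either sign or be zero. In a *general system* the $N_k$ are arbitrary. A system is *acyclic* if, in some order of the nodes, $N_0$ is lower triangular with negative diagonal and $N_1,\dots,N_m$ are strictly lower triangular.

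**Definition 2.** A *penalty* is an even function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ that is polynomially bounded and continuous outside a finite set of nonzero points. Its cost is

$$\rho_\phi(S)=\lim_{t\to\infty}\sum_{i=1}^n\mathbb E\,\phi(x_i^S(t)).$$

We write $\rho_p$ when $\phi(x)=|x|^p$. The squared $\mathcal H_2$-norm of [1] is $\rho_2$.

In an acyclic system the Volterra series terminates and its kernels decay exponentially. Such a system is mean-square stable, which is Assumption 2 of [1]. Its state converges in law, with all moments, to the stationary solution, whose chaos order is at most $n$. Given $W_1,\dots,W_m$, that solution is a centered Gaussian, so its coordinates have no atoms away from zero. Hence every $\rho_\phi$ exists and can be computed in the stationary state.

### C. The Volterra Series and Conditional Expectations

Protecting an edge has the same effect as averaging over its attack.

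**Lemma 1.** *For $T\subseteq S$, we have $x^{S\setminus T}(t)=\mathbb E_T\,x^S(t)$. The same holds for the stationary solutions of an acyclic system.*

*Proof.* The Volterra series expands $x^S(t)$ in $L^2$ into iterated Itô integrals, one for each word over $S$, with deterministic kernels that do not depend on $S$. The operator $\mathbb E_T$ fixes the terms whose words avoid $T$. Every other term is orthogonal to the constants and to all iterated integrals of the remaining Brownian motions. These span the $L^2$ space of those motions, so $\mathbb E_T$ annihilates the term. ∎

*Remark.* For $p\ge1$, Jensen's inequality now shows that $\mathbb E|x_i^S(t)|^p$ is nondecreasing in $S$. It is also nondecreasing in $t$: since $x(h)$ is centered, the conditional expectation of $x(t+h)$ given the increments after time $h$ has the law of $x(t)$. Thus, for any system, $\rho_p$ is well defined, finite and monotone as soon as $\rho_p(\mathcal E_v)<\infty$.

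## III. Performance Measures and Their Properties

### A. Networks That Evaluate Circuits

General bilinear systems have universal approximation properties [13]. In an edge network each signal is available at only one place, so we work with a restricted class of polynomials.

**Definition 3.** A *circuit* with $m$ gates and output $Y$ is a recursion

$$z_0=1,\qquad z_j=\xi_j\sum_{i<j}a_{ji}z_i\quad(j\in[m]),\qquad Y=\sum_{i\le m}a_{m+1,i}z_i.$$

It has *depth* at most $d$ if there are levels $d_0=0$ and $d_1,\dots,d_{m+1}\in[d]$ with $d_j>d_i$ whenever $a_{ji}\ne0$. We write $Y_S$ for the output when $\xi_j$ is set to zero for all $j\notin S$.

An affine function of a circuit is a circuit. So is the product of two circuits with disjoint gates: substitute the output of the first for $z_0$ in the second.

**Lemma 2.** *Consider a circuit of depth at most $d$, and let $A\ge1$ bound every sum $\sum_i|a_{ji}|$. For each integer $M\ge2dA^d$ there is an acyclic edge network with $2m+2$ nodes, one additive input and one vulnerable edge per gate, such that the following hold for every $S$.*

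*(i) For every penalty, $\rho_\phi(S)\to\mathbb E\,\phi(gY_S)$ as $M\to\infty$.*

*(ii) For $0<p\le2$,*

$$\big|\rho_p(S)-c_p\mathbb E|Y_S|^p\big|\le(2m+1+2A^d)\,(2dA^d/M)^{\min(p,1)}.$$

*Each nonzero entry of $N_0$ is $-M^h/2$ on the diagonal, or $a_{ji}M^h/2$ off it, for a positive integer $h=O(d)$.*

The proof, given in the Appendix, makes each level of the circuit much faster than the previous one.

### B. Supermodularity Characterizes the $\mathcal H_2$-Norm

**Theorem 3.** *For a penalty $\phi$, the following are equivalent.*

*(a) $\rho_\phi$ is supermodular on every acyclic edge network with six nodes and two vulnerable edges.*

*(b) There is $c\ge0$ such that $\phi(x)=cx^2$ at every continuity point of $\phi$.*

*Proof.* Under (b), $\rho_\phi=c\rho_2$, which is supermodular by [1].

Assume (a). The function $\psi(y)=\mathbb E\phi(gy)$ is even, continuous and polynomially bounded. For real $a,h,\varepsilon$, apply Lemma 2(i) to

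$$z_1=\varepsilon\xi_1,\qquad z_2=\varepsilon\xi_2(1+hz_1),\qquad Y=a+z_1+z_2.$$

Supermodularity passes to the limit and gives

$$\mathbb E\big[\psi(a+\varepsilon\xi_1+\varepsilon\xi_2+h\varepsilon^2\xi_1\xi_2)-\psi(a+\varepsilon\xi_1)-\psi(a+\varepsilon\xi_2)+\psi(a)\big]\ge0.\tag{3}$$

Since (3) holds for all $a$, it also holds for the convolution $\Psi$ of $\psi$ with any centered Gaussian density. The function $\Psi$ is smooth with polynomially bounded derivatives. Put $w=\Psi''$. By Taylor's theorem, the left side of (3) for $\Psi$ is

$$\frac{\varepsilon^4}{4}\big(w''(a)+4h\,w'(a)+2h^2w(a)\big)+O(|\varepsilon|^5).$$

The bracket is therefore nonnegative for all $h$. This forces $w\ge0$ and $ww''\ge2(w')^2$, so $1/w$ is concave on each component of $\{w>0\}$.

Such a component cannot have a finite endpoint, because a concave function cannot tend to $+\infty$ there. Either $w\equiv0$, or $1/w$ is positive and concave on $\mathbb R$ and hence constant. In both cases $\Psi$ is an even convex polynomial of degree at most two. Letting the smoothing variance tend to zero gives $\psi(y)=cy^2$ with $c\ge0$.

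It follows that $\int_0^\infty(\phi(x)-cx^2)e^{-x^2/(2y^2)}dx=0$ for all $y>0$. Uniqueness of the Laplace transform, in the variable $x^2$, gives (b). ∎

*Remark.* Concavity of $1/\Psi''$ is the condition of Latała and Oleszkiewicz [8] for tensorization of $\Phi$-entropies; see also [9]. The proof shows that two attacked edges already force it. Theorem 3 excludes every moment with $p\ne2$, the Huber penalty, and the expected number of nodes with $|x_i|$ above a positive threshold.

### C. What Remains for the $p$-th Moment

For $p>1$ and a real function $Y\in L^p$ of $r$ independent random elements, put

$$\Delta_I=\mathbb E|Y|^p-\mathbb E|\mathbb E_IY|^p\qquad(I\subseteq[r]).$$

**Definition 4.** Let $\gamma_p$ be the largest constant such that $\sum_{i=1}^r\Delta_{\{i\}}\ge\gamma_p\Delta_{[r]}$ for all $r$ and all such $Y$.

Taking $r=1$ shows that $\gamma_p\le1$. The Efron–Stein inequality [11] says that $\gamma_2=1$.

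**Lemma 4.** *For $p>1$,*

$$\frac{p-1}{\max(3-p,\,2p-3)^2}\le\gamma_p\le2-2^{2-p}.$$

*For $p\ge2$ we also have $\gamma_p\le8(\log_2p)/p$.*

Thus $\gamma_p=\Theta(p-1)$ as $p\downarrow1$, and $\gamma_p=p^{-1+o(1)}$ as $p\to\infty$. Positivity follows from Efron–Stein and the Bregman comparison in [10, Lemmas 2.1 and 2.3]. The Appendix tracks the constants.

## IV. Limits of the Protection Strategy

### A. Edge Protection Problem Formulation

The *gain* from protecting $T$ is

$$f(T)=\rho_p(\mathcal E_v)-\rho_p(\mathcal E_v\setminus T).$$

The designer maximizes $f(T)$ subject to $|T|\le\ell$, where $\ell\le m$. For $p=2$ the optimal sets are those of the protection problem in [1]. An algorithm has *ratio* $\alpha$ if it always returns a feasible set with at least $\alpha$ times the optimal gain. In hardness statements, $p$ is fixed and the input consists of $\ell$ and the rational matrices in (2).

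### B. Greedy Edge Selection

The greedy algorithm starts from $T=\emptyset$ and, $\ell$ times, adds an edge $k\notin T$ that maximizes $f(T\cup\{k\})$. It uses $O(m\ell)$ evaluations of $\rho_p$.

**Theorem 5.** *Let $p>1$. On every general system with $\rho_p(\mathcal E_v)<\infty$, greedy selection has ratio at least $1-e^{-\gamma_p}$.*

*Proof.* We follow [6]. Let $T$ be the current set and $T^*$ an optimal one. Apply Definition 4 to each coordinate of $x^{\mathcal E_v\setminus T}(t)$, conditionally on all Brownian motions outside $T^*\setminus T$. Take expectations, use Lemma 1, sum over the nodes and let $t\to\infty$. This gives

$$\sum_{k\in T^*\setminus T}\big(f(T\cup\{k\})-f(T)\big)\ge\gamma_p\big(f(T\cup T^*)-f(T)\big)\ge\gamma_p\big(f(T^*)-f(T)\big).$$

Each step therefore multiplies $f(T^*)-f(T)$ by at most $1-\gamma_p/\ell$. ∎

### C. A Lower Bound for Edge Networks

For $p$ near one, the cost of a long cascade is almost constant over a wide range of noise levels. Removing part of the noise then achieves very little. The following estimate adapts Kakutani's use of square-root moments of products [14].

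**Lemma 6.** *Fix $0<p<2$, $0<\epsilon<1$ and $\bar v>0$, and put*

$$v_\epsilon=\frac{8\ln(1/\epsilon)}{p(2-p)}.$$

*There is $\tau>0$ with the following property. Let $R_1,\dots,R_K$ be independent and centered, with $v=\sum_j\mathbb ER_j^2\in[v_\epsilon,\bar v]$ and $\sum_j\mathbb E|R_j|^3\le\tau$. Then $\zeta=\prod_j(1+R_j)$ satisfies*

$$\Big|\mathbb E|\zeta-1|^p-1-e^{p(p-1)v/2}\Big|\le4\epsilon.$$

*Proof.* For fixed $q\in(0,2]$ we have $|1+u|^q=1+qu+\frac{q(q-1)}2u^2+O(|u|^3)$, uniformly in $u\in\mathbb R$. When $\tau\le1$ we also have $(\mathbb ER_j^2)^2\le\mathbb E|R_j|^3$. By independence, for small $\tau$,

$$\ln\mathbb E|\zeta|^q=\tfrac12q(q-1)v+O(\tau).\tag{4}$$

Next, every real $z$ satisfies

$$\big||z-1|^p-1-|z|^p\big|\le3|z|^{p/2}.\tag{5}$$

For $|z|\le1$ this follows from $1-2u\le(1-u)^p\le1\le(1+u)^p\le1+3u$ on $[0,1]$. For $|z|>1$, apply that case to $1/z$ and multiply by $|z|^p$.

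Take expectations in (5), and use (4) with $q=p$ and $q=p/2$. Since $e^{-p(2-p)v/8}\le\epsilon$, the total error is at most $3\epsilon+O(\tau)$. ∎

**Theorem 7.**

*(a) There are absolute constants $C,\epsilon_0>0$ such that, for each fixed $p=1+\epsilon$ with $0<\epsilon\le\epsilon_0$, it is NP-hard to achieve ratio $\epsilon\ln^C(1/\epsilon)$.*

*(b) For each fixed $0<p\le1$, it is NP-hard to achieve any positive constant ratio.*

*Both statements hold for acyclic edge networks with one additive input and nonnegative edge weights, in which all matrix entries are ratios of polynomially bounded integers.*

The proof is in the Appendix. It builds a cascade that can leave the flat range of Lemma 6 only if a given graph has a large independent set.

### D. A Lower Bound for General Systems

When a signal can act on several edges, nearly extremal functions for Definition 4 can be built into the system.

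**Lemma 8.** *Let $p>1$ and $\eta>0$. There are $r\ge1$ and numbers $\Delta_I\in[0,1]$, for $I\subseteq[r]$, with*

$$\Delta_\emptyset=0,\qquad\Delta_{[r]}=1,\qquad\sum_i\Delta_{\{i\}}<\gamma_p+\eta,$$

*and the following property. Given nonempty finite sets of signals $A_1,\dots,A_r$ and $w>0$, the function*

$$T\mapsto w\,\Delta_{\{i\,:\,A_i\cap T\ne\emptyset\}}$$

*can be approximated to any accuracy, uniformly in $T$, by the gain of an acyclic general system with rational entries.*

We call such a system a *module* of weight $w$. Modules on disjoint nodes may share signals, and their gains add.

**Theorem 9.** *Fix $p>1$. On acyclic general systems:*

*(a) the worst-case ratio of greedy selection is exactly $1-e^{-\gamma_p}$;*

*(b) every constant ratio greater than $\gamma_p$ is NP-hard to achieve.*

By Lemma 4, the quotient $\gamma_p/(1-e^{-\gamma_p})$ tends to one as $p\downarrow1$ and as $p\to\infty$. Part (a) is proved in Section V-B. Lemma 8 and part (b) are proved in the Appendix. In the instances for (b), the cost is a sum of entries from a fixed finite table, so the hardness does not come from evaluating it.

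## V. Worst-Case Examples

### A. A Cascade of Single Edges

For greedy itself, one logarithm suffices and no complexity assumption is needed.

**Theorem 10.** *For $p=1+\epsilon$ with $\epsilon>0$ sufficiently small, there is an acyclic edge network with nonnegative weights, and a budget, on which greedy obtains an $O(\epsilon\ln(1/\epsilon))$ share of the optimal gain.*

*Proof.* Take $K$ large, let $\sigma^2=v_\epsilon/K$, and put

$$J(k)=\mathbb E\Big|\prod_{j\le k}(1+\sigma\xi_j)-1\Big|^p.$$

This sequence is nondecreasing by Jensen's inequality. Lemma 6 gives $J(K)\ge2-4\epsilon$ and $J(2K)\le2+O(\epsilon\ln(1/\epsilon))$. By averaging, some $\ell\in(K,2K]$ satisfies

$$\beta:=\ln\frac{J(\ell)}{J(\ell-1)}\le\frac1K\ln\frac{J(2K)}{J(K)},$$

so $\ell\beta=O(\epsilon\ln(1/\epsilon))$.

Choose $\theta>0$ with $\mathbb E|1+\theta g|^p=e^{\beta+\epsilon/\ell}$. With budget $\ell$, consider the circuit

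$$Y=\Big(\prod_{j=1}^{\ell}(1+\sigma\xi_j)-1\Big)\prod_{j=\ell+1}^{2\ell}(1+\theta\xi_j).$$

Its coefficients are nonnegative, since subtracting one only cancels the constant term.

While the first $\ell$ gates are all attacked, protecting one of them multiplies $\mathbb E|Y_S|^p$ by $e^{-\beta}$. Protecting any other gate multiplies it by $e^{-\beta-\epsilon/\ell}$. Greedy therefore protects the last $\ell$ gates and removes a fraction at most $\ell\beta+\epsilon$ of the cost. Protecting the first $\ell$ gates removes all of it. The preference for the last gates is strict, so it persists in the network of Lemma 2 for large $M$. ∎

### B. A Tight Example for General Systems

*Proof of Theorem 9(a).* We insert modules into the usual tight example for greedy coverage. Put $\gamma=\gamma_p+\eta$, take $\ell\ge r$ large, and define

$$w_t=\frac\gamma\ell\Big(1-\frac\gamma\ell\Big)^{t-1}\quad(t\in[\ell]),\qquad w_{\ell+1}=\Big(1-\frac\gamma\ell\Big)^\ell.$$

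These numbers sum to one. The signals are $o_j$ for $j\in\mathbb Z_\ell$ and $a_t$ for $t\in[\ell]$. For each $j\in\mathbb Z_\ell$ and $t\in[\ell+1]$, use a module of weight $w_t/\ell$ with $A_i=\{o_{j+i},a_t\}$, omitting $a_t$ when $t=\ell+1$.

First ignore the approximation errors. After $a_1,\dots,a_{t-1}$ have been protected, each $o_j$ has marginal gain

$$\frac1\ell\Big(1-\frac\gamma\ell\Big)^{t-1}\sum_i\Delta_{\{i\}}<w_t,$$

while each remaining $a_s$ has marginal gain $w_s$. Greedy thus picks $a_1,\dots,a_\ell$ and gains $1-(1-\gamma/\ell)^\ell$. Protecting all the $o_j$ gains one.

Every choice is strict, so small module errors do not change it. Letting $\ell\to\infty$ and $\eta\to0$ matches Theorem 5. ∎

## VI. Conclusions and Future Works

Among the penalties of Definition 2, the supermodularity theorem of [1] is the only one that holds on all signed directed networks. For moments, its algorithmic consequence reaches further: a constant greedy ratio survives for every $p>1$, while any constant ratio is NP-hard for $0<p\le1$.

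Several questions remain. For edge networks, the bounds near $p=1$ differ by logarithmic factors, and we do not know whether the greedy ratio tends to zero as $p\to\infty$. We have not given a polynomial-time method to evaluate $\rho_p$ on arbitrary systems. Finally, our examples are directed and use separated time scales. They do not cover undirected consensus networks or the small-gain regime of Assumption 1 in [1].

## Appendix

Auxiliary symbols are local to each proof.

### Proof of Lemma 2

Set $\lambda_j=M^{2d_j+2}/2$ and $L_j=\sum_{i<j}a_{ji}Z_i$. Consider the stationary solution of

$$\begin{aligned}
dZ_0&=-\lambda_0Z_0\,dt+\sqrt{2\lambda_0}\,dW_0,\\
dU_j&=-\lambda_j(U_j-L_j)\,dt&&(j\in[m+1]),\\
dZ_j&=-\lambda_jZ_j\,dt+\sqrt{2\lambda_j}\,U_j\,dW_j&&(j\in[m]).
\end{aligned}$$

The nodes are $Z_0/M$, the output $y=U_{m+1}$, and the pairs $U_j/\sqrt{2\lambda_j}$ and $Z_j/(2\lambda_j)$ for $j\in[m]$. In these coordinates, $W_j$ acts with coefficient one on the edge within the $j$-th pair, whose nominal weight is zero. This is an acyclic edge network with the stated entries.

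Put $g=Z_0(0)$ and $\xi_j=\sqrt{2\lambda_j}\int_{-\infty}^0e^{\lambda_js}dW_j(s)$. These are independent standard Gaussians. A protected gate has $Z_j=z_j=0$, so only attacked gates need an estimate.

The Itô isometry and induction give $\|Z_j\|_2=\|U_j\|_2\le\|L_j\|_2\le A^{d_j}$. The autocovariance of $Z_i$ is $e^{-\lambda_i|t|}\|Z_i\|_2^2$, and $\lambda_i\le\lambda_j/M^2$ whenever $a_{ji}\ne0$. Hence

$$\|L_j(t)-L_j(0)\|_2^2\le2A^{2d_j}M^{-2}\lambda_j|t|.$$

The process $U_j$ averages $L_j$ over an exponential delay of mean $1/\lambda_j$. For $s\ge0$, therefore,

$$\|U_j(-s)-L_j(0)\|_2^2\le2A^{2d_j}M^{-2}(\lambda_js+1).\tag{6}$$

The entire processes $U_j$ and $L_j$ are independent of $W_j$. Conditioning on them gives

$$\|Z_j(0)-\xi_jL_j(0)\|_2^2=\int_0^\infty2\lambda_je^{-2\lambda_js}\|U_j(-s)-L_j(0)\|_2^2\,ds\le\frac{3A^{2d_j}}{M^2}.$$

Multiplication by an independent $\xi_j$ preserves the $L^2$ norm. Induction now yields $\|Z_j(0)-gz_j\|_2\le2d_jA^{d_j}/M$. Using (6) once more at the output,

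$$\|y(0)-gY_S\|_2\le2dA^d/M.$$

Every other node has $L^2$ norm at most $A^d/M$.

By (1), moments of every order are bounded uniformly in $M$. The variable $gY_S$ has no atom away from zero. This proves (i).

For (ii) with $p\le1$, use $\big||u|^p-|v|^p\big|\le|u-v|^p$. For $1<p\le2$, use $\big|\|X\|_p^p-\|X'\|_p^p\big|\le2A^d\|X-X'\|_2$ at the output. This applies because both $y(0)$ and $gY_S$ have $L^2$ norm at most $A^d$. ∎

### Proof of Lemma 4

Write $a^{\langle q\rangle}=|a|^q\operatorname{sgn}a$ and $\kappa=\max(3-p,2p-3)$, and put

$$D(a,b)=|a|^p-|b|^p-p\,b^{\langle p-1\rangle}(a-b),\qquad Q(a,b)=\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2.$$

We claim that

$$\frac{p-1}\kappa\,Q\le D\le\kappa\,Q.\tag{7}$$

The case $b=0$ is immediate. By homogeneity and symmetry, take $b=1$ and $a=\pm t$ with $t\ge0$, and set $s=t^{p/2}$. Bernoulli's inequality and the weighted AM–GM inequality give

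$$p-2+2s\le pt\le(2-p)s^2+(2p-2)s\qquad(p\le2).\tag{8}$$

Both inequalities reverse for $p\ge2$. Thus $D(t,1)=s^2+p-1-pt$ lies between $(s-1)^2$ and $(p-1)(s-1)^2$, which proves (7) for $a=t$.

For $a=-t$ we have $D=s^2+p-1+pt$ and $Q=(s+1)^2$. The applicable upper bound on $pt$ gives $D\le\kappa Q$. Since $pt\ge0$, the applicable lower bound remains valid when multiplied by any $\mu\in[0,1]$. Take $\mu=(p-1)/\kappa$ for $p\le2$ and $\mu=1/\kappa$ for $p\ge2$. Comparing the coefficients of $1,s,s^2$ then gives $D\ge(p-1)Q/\kappa$.

Let $Z=Y^{\langle p/2\rangle}$ and choose $b$ with $b^{\langle p/2\rangle}=\mathbb EZ$. Since $\mathbb ED(Y,b)=\Delta_{[r]}+D(\mathbb EY,b)$, inequality (7) and Efron–Stein give

$$\Delta_{[r]}\le\kappa\operatorname{Var}Z\le\kappa\sum_i\mathbb E(Z-\mathbb E_iZ)^2\le\kappa\sum_i\mathbb EQ(Y,\mathbb E_iY)\le\frac{\kappa^2}{p-1}\sum_i\Delta_{\{i\}}.$$

The third step holds because conditional expectation minimizes squared error. The last uses $\mathbb ED(Y,\mathbb E_iY)=\Delta_{\{i\}}$.

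For the first upper bound, let $Y$ be the sum of two independent random signs. Then $\Delta_{[2]}=2^{p-1}$ and $\Delta_{\{i\}}=2^{p-1}-1$.

For the second, let $Y=1-X_1\cdots X_r$ with fair bits $X_i$ and $r=\lfloor\log_2p\rfloor$. Then $\Delta_{\{i\}}\le2^{-r}\le2/p$, while

$$\Delta_{[r]}=(1-2^{-r})\big(1-(1-2^{-r})^{p-1}\big)\ge\tfrac14,$$

because $2^{-r}\ge1/p$ and $(1-1/p)^{p-1}\le1/2$. ∎

### Proof of Theorem 7

We use the following result [15]. There is a rational $\delta\in(0,1)$ such that, given an $n$-vertex graph of maximum degree three and an integer $a\le n$, it is NP-hard to distinguish independence number at least $a$ (YES) from independence number at most $a-\delta n$ (NO).

**Step 1: a circuit for the graph.** Color the graph properly with four colors and orient each edge toward the larger color. For a vertex set $X$, let $\pi(X)$ count the directed paths inside $X$, including single vertices.

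The function $\pi$ is monotone and at most $(1+3+9+27)n=40n$. It equals $|X|$ when $X$ is independent. In a NO instance, $X$ spans at least $|X|-a+\delta n$ edges, so

$$\pi(X)\ge2|X|-a+\delta n.\tag{9}$$

Let $b=\lceil40\sqrt{n/\delta}\,\rceil$ and $\theta=n/b^2$, so that $\delta/6400\le\theta\le\delta/1600$. Define the circuit

$$z_v=\xi_v\Big(1+\sum_{u\to v}z_u\Big),\qquad F=1+\frac1b\sum_vz_v.$$

The sum $\sum_vz_v$ has one multilinear monomial for each directed path, and these monomials are orthonormal. Hence $\mathbb EF_X=1$ and $\mathbb EF_X^2=1+\theta\pi(X)/n\le2$.

**Step 2: the cascade.** In part (a), let $\epsilon=p-1$. In part (b), $\epsilon$ is a free constant. In both cases assume $0<\epsilon\le1/24$.

Fix a rational $\Lambda\in(0,1]$ with $(e^\Lambda-1)^{p/2}\le1/4$, taking $\Lambda=1/20$ when $p\ge1$. Put $\mu=\delta^2/12800$, and let $k$ be the least positive integer with

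$$\Lambda(e^{k\mu}-1)/4\ge v_\epsilon.$$

Let $K$ be a constant to be chosen below. Set $H=(1+\theta a/n)^k$ and $\sigma=1/\lceil\sqrt{KH/\Lambda}\,\rceil$. Then $\Lambda/4\le K\sigma^2H\le\Lambda$.

Take copies $F_{ji}$ of $F$ on disjoint gates, and put

$$R_j=\sigma\Big(\prod_{i=1}^kF_{ji}-1\Big),\qquad Y=\prod_{j=1}^K(1+R_j)-1,\qquad\ell=kK(n-a).$$

By the substitution rule for products, $Y$ is a circuit with $kKn$ gates and depth at most $4kK+1$. All its coefficients lie in $\{0,1,1/b,\sigma/b\}$.

An attacked set $S$ consists of vertex sets $S_{ji}$, and

$$v(S):=\sum_j\mathbb ER_j^2=\sigma^2\sum_{j=1}^K\Big(\prod_{i=1}^k\big(1+\theta\pi(S_{ji})/n\big)-1\Big)\le2^k.$$

Each $R_j$ is a centered polynomial of degree at most $4k$ and variance at most $2^k/K$. By (1), $\sum_j\mathbb E|R_j|^3=O_k(K^{-1/2})$, uniformly in the graph and in $S$. Fix $K$ so that this sum is at most the $\tau$ of Lemma 6 for $\bar v=2^k$.

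The depth is now constant, and $A=kKn+1$ is admissible in Lemma 2. A polynomially large $M$ therefore gives a network of the kind required in the theorem, constructible in polynomial time, with

$$\big|\rho_p(S)/c_p-\mathbb E|Y_S|^p\big|\le\epsilon\qquad\text{for all }S.\tag{10}$$

**Step 3: sets that remain in the flat range.** Call $S$ *dense* if the average of the $\pi(S_{ji})$ is at least $a+\delta n$. This can be checked in polynomial time.

Since $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, the average of $\ln(1+\theta\pi(S_{ji})/n)$ for a dense set is at least

$$\theta a/n+\theta\delta-800\theta^2\ge\theta a/n+\mu.$$

By AM–GM and $1\le H\le e^{k\theta a/n}$,

$$v(S)\ge K\sigma^2(He^{k\mu}-1)\ge\Lambda(e^{k\mu}-1)/4\ge v_\epsilon.$$

Lemma 6 and (10) now give, for every dense $S$,

$$\big|\rho_p(S)/c_p-1-e^{p(p-1)v(S)/2}\big|\le5\epsilon.\tag{11}$$

Let $\omega$ be the oscillation of $e^{p(p-1)v/2}$ on $[v_\epsilon,2^k]$. If $\mathcal E_v\setminus T$ is dense, then so is $\mathcal E_v$, and (11) gives

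$$f(T)\le c_p(\omega+10\epsilon).\tag{12}$$

**Step 4: deciding the instance.** Run an algorithm with ratio greater than $2\omega+20\epsilon$. Answer YES exactly when the set it leaves attacked is not dense.

In a NO instance, every feasible choice leaves sets $S_{ji}$ of average size at least $a$. By (9), the attacked set is dense.

In a YES instance, it is feasible to leave an independent set of size $a$ attacked in each copy. For this choice $S^*$ we have $v(S^*)\le\Lambda$, so

$$\mathbb E|Y_{S^*}|^p\le(\mathbb EY_{S^*}^2)^{p/2}\le(e^\Lambda-1)^{p/2}\le\tfrac14.$$

Suppose the algorithm leaves a dense set. Then (11) applies to $\mathcal E_v$, and the optimal gain is at least $c_p(3/4-6\epsilon)\ge c_p/2$. Together with (12), this contradicts the assumed ratio. The answer is therefore correct in both cases.

It remains to bound $\omega$. In part (a), the choice of $k$ gives $2^k\le\ln^{C'}(1/\epsilon)$ for an absolute constant $C'$. For small $\epsilon$,

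$$\omega\le e^{\epsilon2^k}-1\le2\epsilon\ln^{C'}(1/\epsilon),$$

which proves (a). For $p=1$ we have $\omega=0$, and for $p<1$ we have $\omega\le\epsilon^{4(1-p)/(2-p)}$. Taking $\epsilon$ arbitrarily small proves (b). ∎

### Proof of Lemma 8

**A static module.** Choose $Y$ nearly extremal in Definition 4. The quantities $\Delta_I$ are continuous in $L^p$, so we may assume that $Y$ depends on finitely valued variables. We may then perturb their probabilities to rationals. Thus we can take $Y$ to be a function on the uniform space $\mathbb Z_q^r$. Scale it so that $\Delta_{[r]}=1$. Jensen's inequality gives $0\le\Delta_I\le1$.

Using quantiles, turn each Gaussian $\xi_k$ into a uniform vector $(s_{k1},\dots,s_{kr})\in\mathbb Z_q^r$. As in additive secret sharing, put

$$X_i=\sum_{k\in A_i}s_{ki}\pmod q,\qquad h(\xi)=(w/c_p)^{1/p}\,Y(X_1,\dots,X_r).$$

The $X_i$ are independent and uniform. Let $I=\{i:A_i\cap T\ne\emptyset\}$. Given the Gaussians outside $T$, the $X_i$ with $i\in I$ remain independent and uniform, while the others are determined. Hence

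$$\mathbb E|gh|^p-\mathbb E|g\,\mathbb E_Th|^p=w\Delta_I.$$

By Lemma 1, and since $\mathbb E_T$ contracts $L^p$, it suffices to build a system in which, under full attack, one node is close to $gh(\xi)$ in $L^p$ and all other nodes are small.

**Its realization.** Polynomials are dense in Gaussian $L^p$. We may therefore replace $h$ by a rational combination $\sum_{|\nu|\le d}b_\nu H_\nu$ of products of monic Hermite polynomials.

Let $Z_0$ and $\xi_k$ be stationary Ornstein–Uhlenbeck processes of variance one, driven by $W_0$ and $W_k$, with rates $\lambda_0=M^2/2$ and $\lambda=M^4/2$ respectively. For $0<|\nu|\le d$, define stationary processes by

$$dZ_\nu=-\lambda|\nu|Z_\nu\,dt+\sqrt{2\lambda}\sum_k\nu_kZ_{\nu-e_k}\,dW_k.\tag{13}$$

By Itô's formula, the $H_\nu(\xi)$ satisfy the same equations, with $H_0=1$. The error $R_\nu=Z_\nu-Z_0H_\nu(\xi)$ therefore satisfies (13) with the additional term $-H_\nu(\xi)\,dZ_0$, and $R_0=0$. Variation of constants gives

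$$\|R_\nu\|_2\le\sum_k\nu_k\|R_{\nu-e_k}\|_2+\|H_\nu\|_2\Big(\frac{\lambda_0}\lambda+\sqrt{\frac{\lambda_0}\lambda}\Big).$$

By induction, $\|R_\nu\|_2=O(1/M)$.

Take as nodes all $Z_\nu/M$, including $\nu=0$, and an output $y$ with $dy=-M^6(y-\sum_\nu b_\nu Z_\nu)\,dt$. As in (6), $y$ tracks its input to within $O(1/M)$ in $L^2$. Thus $y-Z_0h(\xi)$ and all other nodes tend to zero in $L^2$. By (1), they also tend to zero in $L^p$. ∎

### Proof of Theorem 9(b)

We use Label Cover, in the form obtained by parallel repetition [16] of the regular clause–variable game of [17]. An instance is a biregular bipartite graph on $\mathcal U\cup\mathcal W$ with a surjection $\pi_e:[R]\to[R']$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $v\in\mathcal W$ to the label of $u\in\mathcal U$. For every $\delta>0$ there are constants $R,R'$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\delta$ of the edges can be satisfied.

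We hide each vertex among random ones, an idea from [18].

**Construction.** Fix $\eta>0$, and take $r$ and $\Delta$ from Lemma 8. For a constant $D$, call the elements of $\mathcal W^D$ *blocks*. There is one signal $(\mathbf v,\mathbf a)$ for each block $\mathbf v$ and each $\mathbf a\in[R]^D$. The budget is $\ell=|\mathcal W|^D$.

A *test* is sampled as follows. Choose $u\in\mathcal U$ uniformly. Independently for each $i\in[r]$, choose uniformly an edge $e_i=(u,v_i)$, a position $j_i\in[D]$, and a block $\mathbf v_i$ whose $j_i$-th entry is $v_i$. There are polynomially many tests, all equally likely, and each $\mathbf v_i$ is a uniform block.

For each test and each $b\in[R']$, include a module of weight one and error at most $\eta/R'$, with

$$A_i(b)=\{(\mathbf v_i,\mathbf a):\pi_{e_i}(a_{j_i})=b\}.$$

These sets are nonempty and have bounded size. Only finitely many module types occur, so the construction takes polynomial time. We measure gain per test and first ignore the total error $\eta$.

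**Satisfiable instances.** In each block, protect the signal that lists the satisfying labels. In every test, the module whose $b$ is the label of $u$ has all its sets $A_i(b)$ hit. The gain per test is at least one.

**Instances of value at most $\delta$.** Let $|T|\le\ell$, and let $L(\mathbf v)$ count the protected signals of block $\mathbf v$. Then $\mathbb EL\le1$. For a test, put $Q_i=\{b:A_i(b)\cap T\ne\emptyset\}$, so that $|Q_i|\le L(\mathbf v_i)$. Since $\Delta_I\le\sum_{i\in I}\Delta_{\{i\}}+\binom{|I|}2$, the gain per test is at most

$$\gamma_p+\eta+\binom r2\,\mathbb E|Q_1\cap Q_2|.\tag{14}$$

Call a block *light* if $L\le D$ and *heavy* otherwise. Given $u$, the samples with indices 1 and 2 are independent and identically distributed. Therefore

$$\mathbb E|Q_1\cap Q_2|=\sum_b\mathbb E\big[\Pr(b\in Q_1\mid u)^2\big].$$

Split each probability according to whether $\mathbf v_1$ is light, and use $(x+y)^2\le2x^2+2y^2$. This gives $\mathbb E|Q_1\cap Q_2|\le2C_{\rm light}+2C_{\rm heavy}$, where the two terms are the expectation of $|Q_1\cap Q_2|$ restricted to both blocks being light or both being heavy.

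To bound $C_{\rm light}$, label the instance at random. For $v\in\mathcal W$, choose a position $j$ and a block with $j$-th entry $v$. If that block has protected signals, choose one of them uniformly and use its label $a_j$; otherwise use any label. For $u\in\mathcal U$, choose an incident edge, run this procedure independently at its other endpoint, and project the result. A random edge is satisfied with probability at least $C_{\rm light}/D^2$. Hence $C_{\rm light}\le D^2\delta$.

To bound $C_{\rm heavy}$, put $h=\sqrt L\,\mathbf 1_{\{L>D\}}$. Then $\mathbb Eh\le D^{-1/2}$ and $\mathbb Eh^2\le1$. Let $h_j$ be the conditional expectation of $h$ given the $j$-th entry of a uniform block. The centered $h_j$ are projections of $h$ onto mutually orthogonal subspaces, so $\sum_j\operatorname{Var}h_j\le\operatorname{Var}h$. Using $|Q_1\cap Q_2|\le\sqrt{L(\mathbf v_1)L(\mathbf v_2)}$ and Jensen's inequality,

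$$C_{\rm heavy}\le\mathbb E\Big[\big(\mathbb E[h(\mathbf v_1)\mid u]\big)^2\Big]\le\frac1D\sum_j\mathbb Eh_j^2\le(\mathbb Eh)^2+\frac{\operatorname{Var}h}D\le\frac2D.$$

Choose $D$ large and then $\delta$ small, so that the last term of (14) is at most $\eta$. Including module errors, the optimal gain per test is at least $1-\eta$ for satisfiable instances and at most $\gamma_p+3\eta$ for instances of value at most $\delta$.

The gain per test of any returned set can be computed to any fixed accuracy from the finite table of module values. An algorithm with a constant ratio above $\gamma_p$ would therefore distinguish the two cases once $\eta$ is small enough. ∎
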